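# Optimal and Nearly Domain-Independent Partitioning Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least cost partition problem that underlies the DAWA algorithm of Li, Hay, Miklau and Wang. On a domain of size $n$, their private partition exceeds the optimal cost by $O(n\log n/\epsilon)$. We replace this with bounds governed by the number of buckets, $k$, in an optimal partition. Under $\epsilon$-differential privacy we determine the best possible excess up to a constant factor. Under $(\epsilon,\delta)$-differential privacy we achieve excess $2^{O(\log^*(n/\epsilon))}\,k\log^3(k/\delta)/\epsilon$. This bound is purely additive, nearly linear in $k$, and independent of the number of records. On very large domains it is smaller than anything pure privacy allows.

## 1. Introduction

A private histogram is more accurate when its buckets follow the data, since a nearly uniform region needs only one noisy count. The buckets must then be chosen privately too. Li, Hay, Miklau and Wang [17] minimize a cost that charges each bucket its deviation from uniformity plus $1/\epsilon_2$, where $\epsilon_2$ is the budget reserved for the counts. Their main result (Theorems 1 and 2 of [17]) is an $\epsilon$-differentially private algorithm whose cost, with probability $1-\beta$, is at most
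$$OPT+O(n\log(n/\beta)/\epsilon).$$

Standard tools already improve on this. The exponential mechanism over all partitions has excess $O(n/\epsilon)$. With a prior favoring few buckets it has excess $O(k\log(en/k)/\epsilon)$. We know of no better published guarantee, and we take this last bound as the one to beat.

**Contributions.** Let $N=n\min\{1,\epsilon/\epsilon_2\}$. First, we give an $\epsilon$-differentially private algorithm with excess $O(k\log(1+N/k)/\epsilon)$ and the $O(n^2\log n)$ running time of [17]. Second, in our main result, we show that approximate privacy removes the logarithm of the domain size almost entirely. Third, we prove lower bounds: the first algorithm is optimal for all $4\le k\le n$ and all $\epsilon_2$, and the second is nearly optimal in $k$. Neither algorithm is told $k$.

| | Privacy | Excess cost |
|---|---|---|
| Li et al. [17] | $\epsilon$ | $O(n\log n/\epsilon)$ |
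| Exponential mechanism with a prior | $\epsilon$ | $O(k\log(en/k)/\epsilon)$ |
| Theorems 1 and 4 | $\epsilon$ | $\Theta(k\log(1+N/k)/\epsilon)$ |
| **Theorem 3** | $(\epsilon,\delta)$ | $2^{O(\log^*(n/\epsilon))}\,k\log^3(k/\delta)/\epsilon$ |
| Theorem 4 | $(\epsilon,\delta)$ | $\Omega(k\log(1+\min\{N/k,\epsilon/\delta\})/\epsilon)$ |

Theorem 3 is a statement about achievable accuracy. Its constants are large, we do not claim polynomial running time for it, and it improves on Theorem 1 only when $\log(N/k)$ is much larger than $\log^3(k/\delta)$.

### Algorithm Overview

The main algorithm describes a solution by its breakpoints and by one level per bucket.

**Step 1: Discretization.** We privately choose a number of buckets and a finite set of possible levels.

**Step 2: Random Narrowing.** We privately find two boxes of solutions, each containing a nearly optimal one. In every coordinate the boxes are either disjoint or equal to the same single point. A fair coin picks one box, and we repeat inside it. After logarithmically many rounds, any given record is very unlikely to lie where the remaining solutions disagree.

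**Step 3: Minimization.** Such a record affects the comparison of the remaining solutions through just two numbers, both attached to its bucket. We perturb two numbers per bucket and return the exact minimizer, however many solutions remain.

The difficulty lies in Step 2. Treating the coordinates one at a time would both split the budget among them and add up their losses. We treat them jointly.

**Example 1.** Let $\mathbf x=\mathbf 0$ and $\epsilon_2=3\epsilon$, the split used in [17]. One bucket is optimal. Algorithm 1 of [17], with noise scale $4/\epsilon$, returns $\Omega(n)$ buckets with probability $1-o(1)$, so its excess is $\Omega(n/\epsilon)$ (Appendix A.1). Theorem 1 gives $O(\log n/\epsilon)$. Our bounds therefore could not come from a better analysis of the original algorithm.

Sec. 2 fixes notation. Secs. 3 and 4 treat pure and approximate privacy, and Sec. 5 gives the lower bounds. Secs. 6 and 7 discuss earlier work and open questions. Proofs not given in the text are in the appendix.

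## 2. Background

### 2.1 Databases and Partitions

A database is a vector $\mathbf x\in\mathbb Z_{\ge0}^n$. Two databases are *neighbors* if their $L_1$ distance is 1. A partition $B$ divides $[1,n]$ into intervals called buckets. For a bucket $b$ with mean count $\bar x_b$, let $dev(\mathbf x,b)=\sum_{j\in b}|x_j-\bar x_b|$. Write $\lambda=1/\epsilon_2$, which may be any positive number.

**Problem 1 (Least Cost Partition [17]).** Find $B$ minimizing
$$pcost(\mathbf x,B)=\sum_{b\in B}dev(\mathbf x,b)+\lambda|B|.$$

The minimum is $OPT$, and the *excess* of $B$ is $pcost(\mathbf x,B)-OPT$. The budget for this problem, called $\epsilon_1$ in [17], is $\epsilon\in(0,1]$. We put $\rho=\min\{1,\epsilon\lambda\}$, so that $N=\rho n$. We write $[M]=\{0,\dots,M-1\}$ and take $\log^*$ to be at least 1. All hidden constants are absolute, and arithmetic is over the reals.

### 2.2 Private Mechanisms

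An algorithm is $(\epsilon,\delta)$-differentially private, or $(\epsilon,\delta)$-DP, if $\Pr_{\mathbf x}[E]\le e^\epsilon\Pr_{\mathbf x'}[E]+\delta$ for all neighbors $\mathbf x,\mathbf x'$ and all output events $E$. We write $\epsilon$-DP when $\delta=0$. We use the Laplace mechanism and the following standard facts [11].

- *Composition.* The parameters add under adaptive composition.
- *Group privacy.* At $L_1$ distance $D$, we have $\Pr_{\mathbf x}[E]\le e^{D\epsilon}\Pr_{\mathbf x'}[E]+\delta\sum_{i<D}e^{i\epsilon}\le e^{D\epsilon}(\Pr_{\mathbf x'}[E]+\delta/\epsilon)$.
- *Gaussian mechanism.* For $\epsilon<1$, adding independent $\mathcal N(0,\sigma^2)$ noise to a vector of $L_2$ sensitivity $\Delta$ is $(\epsilon,\delta)$-DP if $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$.
- *Exponential mechanism* [18]. Let $f_{\mathbf x}(y)$ have sensitivity $\Delta$ for each $y$ in a finite set, and let the public weights $w(y)>0$ sum to at most 1. Sampling $\hat y$ with probability proportional to $w(y)e^{-\epsilon f_{\mathbf x}(y)/2\Delta}$ is $\epsilon$-DP. With probability at least $1-\beta$,
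$$f_{\mathbf x}(\hat y)\le\min_y\Big\{f_{\mathbf x}(y)+\frac{2\Delta}{\epsilon}\ln\frac1{\beta w(y)}\Big\}.\tag{1}$$

## 3. Private Partitioning

### 3.1 Cost of a bucket

The mean of a bucket depends on all of its counts. It helps to replace it by a free variable.

**Proposition 1.** For every bucket $b$,
$$dev(\mathbf x,b)=\min_{\mu\in\mathbb R}\Big\{\sum_{j\in b}|x_j-\mu|+\Big|\sum_{j\in b}(x_j-\mu)\Big|\Big\},\tag{2}$$
and the minimum is attained at $\bar x_b$. Hence $pcost$ has sensitivity at most 2, and $dev(\mathbf x,b')\le dev(\mathbf x,b)$ whenever $b'\subseteq b$.

*Proof.* The last term of (2) equals $|b|\,|\bar x_b-\mu|$, so (2) follows from the triangle inequality. A record changes each of the two terms by at most 1, in one bucket only. For the last claim, apply (2) to $b'$ with $\mu=\bar x_b$, and use $\sum_{j\in b'}(x_j-\mu)=-\sum_{j\in b\setminus b'}(x_j-\mu)$. ∎

### 3.2 Finding a low cost partition

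When buckets are cheap, it is better to surround a breakpoint with singletons than to locate it exactly.

> **Algorithm 1.** Private partition under pure privacy
>
> 1. Divide $[1,n]$ into $m=\lceil n/g\rceil$ blocks of length $g=\lceil1/\rho\rceil$, the last possibly shorter.
> 2. For a set $C$ of boundaries between blocks, define $B(C)$ as follows: cut at $C$, then break every piece consisting of one block into singletons.
> 3. Let $w(C)=\sum_K\frac{e^{-K}}{2K}(K/m)^{|C|}$, summed over the powers of two $K\le n$.
> 4. Sample $C$ with probability proportional to $w(C)e^{-\epsilon\,pcost(\mathbf x,B(C))/4}$, and return $B(C)$.

**Accuracy.** The output competes with all partitions at once.

**Theorem 1.** Algorithm 1 is $\epsilon$-DP and uses $O(n^2\log n)$ operations. With probability at least $1-\beta$, its output $\hat B$ satisfies, for every $k$ and every partition $B$ with $k$ buckets,
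$$pcost(\mathbf x,\hat B)\le pcost(\mathbf x,B)+O\Big(\frac{k\ln(1+N/k)+\ln(1/\beta)}{\epsilon}\Big).$$
The expected cost satisfies the same bound without the term $\ln(1/\beta)$.

**Efficiency.** Let $c(i,j)$ be the cost that line 2 assigns to a piece made of blocks $i+1,\dots,j$. The AllCosts routine of [17] supplies all interval costs in $O(n^2\log n)$ time. For each $K$, compute
$$W_K(0)=1,\qquad W_K(j)=\frac Km\sum_{i<j}W_K(i)e^{-\epsilon c(i,j)/4}$$
in $O(m^2)$ operations. Draw $K$ with probability proportional to $e^{-K}W_K(m)/K^2$. Then draw the pieces from right to left, in proportion to the terms of the recurrence.

**Privacy.** The weights and the map $C\mapsto B(C)$ are public. Line 4 is therefore the exponential mechanism with $\Delta=2$.

## 4. Private Partitioning on Large Domains

In Secs. 4.1–4.3, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$ are generic parameters.

### 4.1 Towers of nearly optimal solutions

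**Definition 1 (Tower).** A tower over a finite set $Y$ is a family of sets $S_r(\mathbf x)\subseteq Y$, for $r=0,1,\dots$, such that $S_r(\mathbf x)\subseteq S_{r+1}(\mathbf x')$ whenever $\mathbf x'$ equals or neighbors $\mathbf x$. We set $S_r(\mathbf x)=\emptyset$ for $r<0$.

One should think of $S_r$ as the solutions within $r$ of optimal. A tower remains a tower after a public shift of the index, intersection with a public set, or application of a public map. The procedures below are private on all inputs, and accurate when $S_0(\mathbf x)\neq\emptyset$. Their *radii* $R$ are public integers.

Given $R$, define the score
$$f_{\mathbf x}(y)=\min\big(\{r:y\in S_r(\mathbf x)\}\cup\{R+1\}\big).\tag{3}$$
It has sensitivity 1. Take $R=\lceil(2/\epsilon)\ln(|Y|/\delta)\rceil$ and uniform weights in (1). This gives an $\epsilon$-DP procedure, **Select**, that returns an element of $S_R(\mathbf x)$ with probability at least $1-\delta$ whenever $S_0(\mathbf x)\ne\emptyset$.

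We need two more tools. The first locates a concentrated tower at a cost independent of the alphabet.

**Lemma 1.** For every tower over $[M]^d$ there is an $(\epsilon,\delta)$-DP procedure, with $R=O(d\ln(d/\delta)/\epsilon)$, that has the following property. Suppose $t^*\in S_0(\mathbf x)$, and every $t\in S_R(\mathbf x)$ differs from $t^*$ in at most $d/8$ coordinates. Then, with probability at least $1-\delta$, the output agrees with $t^*$ in at least $d/2$ coordinates.

The second is a consequence of the existence of stable lotteries in committee selection [7].

**Lemma 2.** For every nonempty $V\subseteq[h+1]^d$ there is $\ell\in[h+1]^d$ such that:

- (a) every $v\in V$ has $v_i<\ell_i$ in at most $d/16$ coordinates;
- (b) for every set $I$ of coordinates, some $v\in V$ has $v_i\le\ell_i$ in at least $|I|/64$ coordinates of $I$.

### 4.2 Separating two solutions in all coordinates

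Say that $t,t'$ *straddle* $s$ in coordinate $i$ if $\min\{t_i,t'_i\}\le s_i\le\max\{t_i,t'_i\}$.

**Theorem 2.** For every tower over $[M]^d$ there is an $(\epsilon,\delta)$-DP procedure that returns $s\in[M]^d$ and has the following property. If $S_0(\mathbf x)\ne\emptyset$, then with probability at least $1-\delta$ some $t,t'\in S_R(\mathbf x)$ straddle $s$ in every coordinate. Here
$$R\le\alpha(M)\,d\ln(d/\delta)/\epsilon,\qquad 1\le\alpha(M)\le2^{O(\log^*M)}.$$

*Proof.* For $M\le16$, use Select and take $t=t'=s$. For larger $M$, let $h=\lceil\log_2M\rceil$, and assume the result for alphabet size $h+1$ and all $d,\epsilon,\delta$. We show that $\alpha(M)=O(\alpha(h+1))$. This suffices, because the recursion has depth $O(\log^*M)$.

*Part 1: a constant fraction of the coordinates.* We build a $(2\epsilon,2\delta)$-DP procedure that returns three vectors. With probability at least $1-2\delta$, one of them is straddled in at least $d/1536$ coordinates by a pair from $S_{2R_1+R_2}(\mathbf x)$. Here $R_1$ is the radius given by the induction hypothesis, and $R_2$ is the radius of Lemma 1.

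Write the elements of $[M]$ with $h$ bits. Let $D_i(t,t')\in[h+1]$ be the length of the longest common prefix of $t_i$ and $t'_i$, and put
$$V_r(\mathbf x)=\{D(t,t'):t,t'\in S_r(\mathbf x)\}.$$
Let $T_r(\mathbf x)$ be the set of $\ell\in[h+1]^d$ that satisfy condition (a) of Lemma 2 for $V_{R_1+R_2-r}(\mathbf x)$, and condition (b) for $V_{R_1+R_2+r}(\mathbf x)$.

Passing from $(r,\mathbf x)$ to $(r+1,\mathbf x')$ shrinks the first of these sets and enlarges the second. So $T$ is a tower. By Lemma 2, $T_0(\mathbf x)\ne\emptyset$.

Apply the induction hypothesis to $T$. On success we obtain a vector $\ell$ that is straddled everywhere by some $\ell',\ell''\in T_{R_1}(\mathbf x)$. Fix $t^*\in S_0(\mathbf x)$. Since $\ell_i\le\max\{\ell'_i,\ell''_i\}$, condition (a) shows that each $t\in S_{R_2}(\mathbf x)$ has $D_i(t,t^*)<\ell_i$ in at most $d/8$ coordinates.

Now apply Lemma 1 to the image of $S$ under the map that keeps the first $\ell_i$ bits of coordinate $i$. Its output specifies a dyadic interval $X_i$ of length $2^{h-\ell_i}$ for each $i$. On success, $t_i^*\in X_i$ for at least $d/2$ coordinates. Return the following three vectors, with entries truncated at $M-1$:

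- the left ends of the $X_i$;
- their right ends;
- the last points of their left halves (the only point, if $X_i$ is a singleton).

Since $\ell_i\ge\min\{\ell'_i,\ell''_i\}$, we may assume by symmetry that there is a set $I$ of at least $d/4$ coordinates on which $t^*_i\in X_i$ and $\ell'_i\le\ell_i$. By (b), some $u,u'\in S_{2R_1+R_2}(\mathbf x)$ have $D_i(u,u')\le\ell_i$ in at least $d/256$ coordinates of $I$. We always have
$$\min\{D_i(t^*,u),D_i(t^*,u')\}\le D_i(u,u').$$
So one of the two, say $u$, has $D_i(t^*,u)\le\ell_i$ in at least $d/512$ coordinates of $I$.

Consider such a coordinate. Either $X_i=\{t_i^*\}$, or $u_i\notin X_i$, or $u_i$ and $t_i^*$ lie in different halves of $X_i$. In each case $t^*,u$ straddle one of the three returned vectors there. One vector is therefore straddled in at least $d/1536$ coordinates.

*Part 2: all coordinates.* Let $\theta=1/3072$. We maintain a public set $I$ of unfinished coordinates, a value $s_i$ for each finished coordinate, a radius $r_0$, and two boxes $Q,Q'$. In a finished coordinate, one box imposes the constraint "$\le s_i$" and the other imposes "$\ge s_i$". Unfinished coordinates are unconstrained. The invariant is that both boxes meet $S_{r_0}(\mathbf x)$. Initially nothing is finished and $r_0=0$.

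A round first applies Part 1 to the tower $r\mapsto S_{r_0+r}(\mathbf x)\cap Q$, projected onto $I$. Let $R_3$ be the resulting radius. On success, some $u,u'\in S_{r_0+R_3}(\mathbf x)\cap Q$ straddle one of the three vectors in at least $2\theta|I|$ coordinates.

Take any $t'\in S_{r_0}(\mathbf x)\cap Q'$. A point between $u_i$ and $u'_i$ also lies between $t'_i$ and one of them. Hence $(u,t')$ or $(u',t')$ straddles that vector in at least $\lceil\theta|I|\rceil$ coordinates of $I$.

An *update* consists of one of the three vectors, a set of exactly $\lceil\theta|I|\rceil$ coordinates to finish with its values, and a choice, in each of these coordinates, of which box receives "$\le$". There are at most $3^{|I|+1}$ updates. The updates after which both boxes meet $S_{r_0+R_3+r}(\mathbf x)$ form a tower in $r$, and we have just shown that its level 0 is nonempty. Choose an update by Select, and increase $r_0$ by $R_3$ plus the radius of Select. This restores the invariant. When $I=\emptyset$, the invariant is the desired conclusion.

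It remains to allocate the budget. In round $j=0,1,\dots$, the size $d_j$ of $I$ is deterministic and at most $(1-\theta)^jd$. Each of the three private calls in that round uses
$$(\epsilon_j,\delta_j)=\tfrac\theta6\sqrt{d_j/d}\;(\epsilon,\delta).$$
Since $\sum_j\sqrt{d_j/d}\le2/\theta$, the whole procedure is $(\epsilon,\delta)$-DP and fails with probability at most $\delta$. Also $d_j/\delta_j\le6d/(\theta\delta)$. The final radius is therefore
$$O(\alpha(h+1))\sum_j\frac{d_j\ln(d_j/\delta_j)}{\epsilon_j}
\le O(\alpha(h+1))\,\frac{\ln(d/\delta)}{\epsilon}\sum_j\sqrt{d_jd}
\le O(\alpha(h+1))\,\frac{d\ln(d/\delta)}\epsilon.\qquad∎$$

### 4.3 Random narrowing

**Proposition 2.** For every tower over $[M]^d$ there is an $(\epsilon,\delta)$-DP procedure that returns a product of intervals $Q=Q_1\times\dots\times Q_d$ such that:

- (i) for every input, every $i$ and every $v\in[M]$, we have $\Pr[v\in Q_i\text{ and }|Q_i|>1]\le\delta/d$;
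- (ii) if $S_0(\mathbf x)\ne\emptyset$, then $Q$ meets $S_R(\mathbf x)$ with probability at least $1-\delta$, where $R=2^{O(\log^*M)}d\ln^3(d/\delta)/\epsilon$.

*Proof.* Start from $Q=[M]^d$ and $r_0=0$, and run $L=\lceil\log_2(d/\delta)\rceil$ rounds. Every private call uses parameters $(\epsilon/2L,\delta/2L)$. The invariant is that $Q$ meets $S_{r_0}(\mathbf x)$.

A round applies Theorem 2 to the tower $S_{r_0+r}(\mathbf x)\cap Q$, obtaining $s$ with radius $R'$. For $\tau\in\{-1,0,1\}^d$, let
$$Q^\tau=\{t\in Q:\operatorname{sign}(t_i-s_i)=\tau_i\text{ for all }i\}.$$
Call a pair $(\tau,\tau')$ *admissible* if no coordinate has $\tau_i=\tau'_i\neq0$. There are at most $9^d$ admissible pairs.

The admissible pairs for which both $Q^\tau$ and $Q^{\tau'}$ meet $S_{r_0+R'+r}(\mathbf x)$ form a tower. A straddling pair shows that its level 0 is nonempty. Choose an admissible pair by Select, and replace $Q$ by $Q^\tau$ or $Q^{\tau'}$ according to a fair coin. Increase $r_0$ by the two radii.

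Privacy follows by composition. Each round adds $2^{O(\log^*M)}dL^2/\epsilon$ to $r_0$, which gives (ii).

The event in (i) requires that, in every round, the chosen sign in coordinate $i$ be nonzero and equal to $\operatorname{sign}(v-s_i)$. By admissibility, at most one outcome of the coin achieves this, whether or not the private calls succeeded. So the event has probability at most $2^{-L}\le\delta/d$. ∎

### 4.4 Finding a low cost partition

Fix $K$. A *candidate* $(t,\mu)$ consists of integers $0=t_0\le t_1\le\dots\le t_K=n$ and levels $\mu_1,\dots,\mu_K$. Its partition $B_t$ consists of the nonempty intervals among $b_i=(t_{i-1},t_i]$. For $Z,Z'\in\mathbb R^K$, define
$$F_{\mathbf x}(t,\mu;Z,Z')=\lambda|B_t|+\sum_{i=1}^K\Big(\sum_{j\in b_i}|x_j-\mu_i|+\Big|Z_i+\sum_{j\in b_i}(x_j-\mu_i)\Big|+Z'_i\{\mu_i\}\Big),$$
where $\{\mu\}=\mu-\lfloor\mu\rfloor$. Write $F_{\mathbf x}(t,\mu)$ when $Z=Z'=0$. By (2), $F_{\mathbf x}(t,\mu)\ge pcost(\mathbf x,B_t)$, with equality when the levels are the bucket means.

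Let $OPT_K(\mathbf x)$ be the least cost of a partition with at most $K$ buckets. Set
$$\epsilon'=\epsilon/4,\qquad\delta'=\delta/4,\qquad\omega=\lceil\ln(1/\delta')/\epsilon'\rceil,\qquad M=n(2\omega+3).$$
Let $R_K$ be the radius of Proposition 2 for $d=2K-1$ and parameters $(\epsilon',\delta')$. Put $E_K=4R_K+(12K/\epsilon')\ln(2K/\delta')$.

> **Algorithm 2.** Private partition under approximate privacy
>
> If $\delta<1/n$, run Algorithm 1. Otherwise:
>
> 1. Choose a power of two $K<2n$ by the exponential mechanism, with budget $\epsilon'$, weights $1/(2K)$ and score $OPT_K(\mathbf x)+E_K$.
> 2. Let $y_j=x_j+\eta_j$, where the $\eta_j$ are independent integers in $[-\omega,\omega]$ with probabilities proportional to $e^{-\epsilon'|\eta_j|}$. Let $U$ be the set of integers within $\omega+1$ of some $y_j$. Allow as levels only the rationals in $[\min U,\max U]$ with denominator at most $n$.
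> 3. Put $rank(\mu)=|\{a\in U:a\le\mu\}|-1$. The *code* of a candidate is $(t_1,\dots,t_{K-1},rank(\mu_1),\dots,rank(\mu_K))\in[M]^{2K-1}$. Let $S_r(\mathbf x)$ be the set of codes of candidates with $F_{\mathbf x}(t,\mu)\le OPT_K(\mathbf x)+4r$. Obtain $Q$ from Proposition 2 with parameters $(\epsilon',\delta')$.
> 4. Draw all $Z_i,Z'_i$ independently from $\mathrm{Laplace}(3/\epsilon')$. Minimize $F_{\mathbf x}(t,\mu;Z,Z')$ over the candidates with code in $Q$, breaking ties in a fixed order, and return $B_t$. If there is no such candidate, return one bucket.

For fixed $K$ and $\mathbf y$, both $F_{\mathbf x}(t,\mu)$ and $OPT_K(\mathbf x)$ have sensitivity at most 2. So line 3 does define a tower.

**Theorem 3 (Main).** Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\epsilon_2>0$. Algorithm 2 is $(\epsilon,\delta)$-DP. With probability at least $1-\delta$, its output $\hat B$ satisfies, for every $k$ and every partition $B$ with $k$ buckets,
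$$pcost(\mathbf x,\hat B)\le pcost(\mathbf x,B)+2^{O(\log^*(n/\epsilon))}\,\frac{k\ln^3(k/\delta)}{\epsilon}.$$

*Proof.* For $\delta<1/n$, this follows from Theorem 1 with $\beta=\delta$. Assume $\delta\ge1/n$. Then $M=O(n\ln(4n)/\epsilon)$, so $\log^*M\le\log^*(n/\epsilon)+O(1)$.

**Accuracy.** Every $x_j$ lies in $U$, so every bucket mean is an allowed level. Hence $S_0(\mathbf x)\ne\emptyset$.

Except with probability $2\delta'$, the box $Q$ meets $S_{R_K}(\mathbf x)$ and all $2K$ Laplace variables are at most $(3/\epsilon')\ln(2K/\delta')$ in absolute value. The noise then changes the value of each candidate by at most $(6K/\epsilon')\ln(2K/\delta')$. It follows that
$$pcost(\mathbf x,\hat B)\le OPT_K(\mathbf x)+E_K.$$
By (1), except with a further probability $\delta'$, the right side is at most
$$OPT_{K'}(\mathbf x)+E_{K'}+(4/\epsilon')\ln(2K'/\delta')$$
for all powers of two $K'<2n$. Taking $k\le K'<2k$ proves the bound.

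**Privacy.** Line 2 is $(\epsilon',\delta')$-DP. Indeed, a unit shift changes probabilities by a factor of at most $e^{\epsilon'}$ on the common support, and an endpoint has mass at most $e^{-\epsilon'\omega}\le\delta'$. The transcript $(K,\mathbf y,Q)$ of lines 1–3 is therefore $(3\epsilon',2\delta')$-DP.

Fix neighbors $\mathbf x$ and $\mathbf x'=\mathbf x+\mathbf e_j$. On either input, $U$ always contains both $x_j$ and $x_j+1$. Call such a transcript *safe* if:

- each side of $Q$ belonging to a breakpoint has at most one element or avoids $j$; and
- each side belonging to a level has at most one element or avoids $rank(x_j)$.

Condition on $K$ and $\mathbf y$, and apply Proposition 2(i) with a union bound. On either input, the transcript is unsafe with probability at most $\delta'$.

Fix a safe transcript for which some candidate has its code in $Q$. (If none does, the output is constant.) For each $i$, the truth value of "$t_i<j$" is the same throughout $Q$. So $j$ lies in a bucket with the same index, say $p$, for all remaining candidates. Thus
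$$F_{\mathbf x'}(t,\mu;Z,Z')=F_{\mathbf x}(t,\mu;Z+\mathbf e_p,Z')+\big(|x_j+1-\mu_p|-|x_j-\mu_p|\big).$$
There are three cases for the side of $Q$ belonging to $\mu_p$.

- It lies below $rank(x_j)$. Then $\mu_p<x_j$, and the last term is $1$.
- It lies above $rank(x_j)$. Then $\mu_p\ge x_j+1$, and the last term is $-1$.
- It equals $\{rank(x_j)\}$. Then $x_j\le\mu_p<x_j+1$, and the last term is $1-2\{\mu_p\}$. Up to a constant, this replaces $Z'_p$ by $Z'_p-2$.

In every case the objective on $\mathbf x'$ equals the objective on $\mathbf x$, up to an additive constant and a fixed shift of $(Z,Z')$ of $L_1$ norm at most 3. Given a safe transcript, the two output distributions are therefore within a factor $e^{\epsilon'}$ of each other.

For an output event $E$, let $\phi=\min\{1,e^{\epsilon'}\Pr_{\mathbf x'}[E\mid K,\mathbf y,Q]\}$, where the probability is over line 4. This is a function of the transcript with values in $[0,1]$. Hence
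$$\Pr_{\mathbf x}[E]\le\delta'+\mathbb E_{\mathbf x}\phi\le3\delta'+e^{3\epsilon'}\mathbb E_{\mathbf x'}\phi\le\delta+e^\epsilon\Pr_{\mathbf x'}[E].$$
The same argument applies with the two inputs exchanged. ∎

## 5. Lower Bounds

One construction covers both privacy notions and all values of $\epsilon_2$. We read $\epsilon/0$ as $\infty$.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $4\le k\le n$, $\epsilon\in(0,1]$, $\epsilon_2>0$ and $0\le\delta\le c\epsilon$. For every $(\epsilon,\delta)$-DP algorithm there is an input that has a least cost partition with at most $k$ buckets, and on which the expected excess is at least
$$\frac{ck}{\epsilon}\ln\Big(1+\min\Big\{\frac Nk,\frac\epsilon\delta\Big\}\Big).$$

For $\delta=0$ this matches Theorem 1. Taking $k=n$ shows that the best worst-case excess under pure privacy is $\Theta(n/\max\{\epsilon,\epsilon_2\})$.

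Theorem 3 holds uniformly in $\epsilon_2$. No such bound can be entirely free of $n$.

**Proposition 3.** Let $n$ be large, $\epsilon=1/20$, $\lambda=\sqrt n$ and $\delta\le c/(\log^*n)^2$ for a small absolute constant $c$. For every $(\epsilon,\delta)$-DP algorithm there is an input whose least cost partitions have two buckets, and on which the excess is $\Omega(\log^*n)$ with probability at least $1/4$.

## 6. Related Work

The closest work is that of Li et al. [17], whose problem and cost computation we use. The objective also appears in the recursive bisection method of Ács et al. [2]. Dwork et al. [10] and PrivTree [20] partition a domain according to counts, and do not bound this cost. Diakonikolas et al. [9] privately learn piecewise constant distributions on large domains. Their guarantee is distributional and multiplies the optimal error by a constant, whereas ours is additive on every input. Private isotonic regression [13] fits monotone functions with error logarithmic in the domain size.

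Algorithm 1 uses known techniques. The exponential mechanism is due to McSherry and Talwar [18], and sampling it by dynamic programming appears in [5, 14]. The additions here are the reduction from $n$ to $N$ and the matching lower bound. That bound uses group privacy in the manner of packing arguments [15].

Recursion on scales with a $2^{O(\log^*M)}$ loss originates with Beimel et al. [4]. Its form in terms of common prefixes, and the interior point problem, are due to Bun et al. [6]. Cohen et al. [8] show that a loss exponential in $\log^*M$ is necessary for general quasi-concave optimization. Theorem 2 for $d=1$ is essentially the result of [4]. Work in higher dimensions optimizes quasi-concave scores one coordinate at a time [3], or uses the structure of rectangles [19]. Partition cost is not quasi-concave, and we need a single pair of solutions that works in all coordinates.

Lemma 2 uses the minimax argument of Cheng et al. [7]. Lemma 1 combines three known ideas: stochastic smoothing of a minimizer [1], bounded noise of small Fisher information [12], and thresholded release of noisy values [16].

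## 7. Conclusion & Future Work

The price of pure privacy in the least cost partition problem is $\Theta(k\log(1+N/k)/\epsilon)$. Under approximate privacy, the logarithm of the domain size can be replaced by $2^{O(\log^*(n/\epsilon))}\log^3(k/\delta)$.

Three questions remain open for approximate privacy: the correct power of $\log(1/\delta)$, whether the dependence on $\log^*n$ can be made polynomial, and whether Theorem 3 can be attained in polynomial time.

## Appendix A. Proofs

### A.1 Proofs in Sections 1 and 3

**Proof of Example 1.** The algorithm of [17] adds independent $\mathrm{Laplace}(\sigma)$ noise to all interval costs and minimizes the total. Here $\sigma=4/\epsilon\ge4\lambda$.

Pair up consecutive positions, and cover each pair by the cheaper of one bucket or two. The expected noisy cost of a pair is
$$\mathbb E\min\{2\lambda+Z_1+Z_2,\ \lambda+Z_3\}=\tfrac32\lambda-\tfrac12\mathbb E|\lambda+Z_1+Z_2-Z_3|\le\tfrac32\lambda-\tfrac12\sigma\le-\sigma/8.$$
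By the law of large numbers, the least noisy cost is below $-\sigma n/20$ with probability $1-o(1)$.

On the other hand, $\mathbb Ee^{-Z/2\sigma}=4/3$. So the probability that some partition with at most $cn$ buckets has noisy cost this low is at most $(e/c)^{cn}(4/3)^{cn}e^{-n/40}$. This tends to zero for a small constant $c$. ∎

**Proof of Theorem 1.** Only accuracy remains. We have $\sum_C(K/m)^{|C|}=(1+K/m)^{m-1}\le e^K$, so the weights sum to at most 1 and (1) applies. We will use
$$(g-1)\lambda\le1/\epsilon\qquad\text{and}\qquad k\ln(1+N/k)\ge\min\{k,N\}\ln2.$$

If $m=1$, the output is always the partition into singletons. Its excess is at most $(n-1)\lambda\le\min\{1,N\}/\epsilon$. Assume now that $m\ge2$. Then $N>1$ and $m\le2N$.

*Case $k\le N$.* For each cut of $B$ that is a block boundary, put that cut in $C$. For each other cut, mark the block containing it, and put the boundaries of that block in $C$. Then $|C|\le2k$.

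The pieces determined by $C$ are of two kinds.

- There are fewer than $k$ marked blocks. They exist only if $g\ge2$, so each costs at most $g\lambda\le2/\epsilon$.
- The other pieces lie in distinct buckets of $B$. By Proposition 1, each costs no more than its bucket, plus at most $(g-1)\lambda$ if it is broken into singletons.

Thus $pcost(\mathbf x,B(C))\le pcost(\mathbf x,B)+3k/\epsilon$. The term of $w(C)$ with $k/2<K\le k$ gives
$$\ln(1/w(C))\le\ln(2k)+k+2k\ln(4N/k)=O(k\ln(1+N/k)).$$

*Case $k>N$.* Here $\rho<1$. Let $C$ contain all block boundaries. Then $B(C)$ costs $n\lambda=N/\epsilon$. The term with $m/2<K\le m$ gives $\ln(1/w(C))=O(m)=O(N)$.

In both cases (1) gives the stated bound. Integrating the tail adds $O(1/\epsilon)$ to the expectation, and this is absorbed because $N>1$. ∎

### A.2 Proofs in Section 4

**Proof of Lemma 1.** Set
$$\sigma^{-2}=32\ln(24d/\delta),\qquad\Gamma=\frac{\pi\sqrt{2\ln(3/\delta)}}{\sigma\epsilon},\qquad R=\lceil2\Gamma d\rceil,$$
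and let $f_{\mathbf x}$ be the score (3). For each coordinate $i$ and each $a\in[M]$, let $\xi_{i,a}$ be an independent random variable with density $q(u)=\Gamma^{-1}\cos^2(\pi u/2\Gamma)$ on $[-\Gamma,\Gamma]$. Define
$$G_{\mathbf x}(\xi)=\min_{t\in[M]^d}\Big\{f_{\mathbf x}(t)+\sum_i\xi_{i,t_i}\Big\}.$$
The minimizer $t^\xi$ is almost surely unique. Let $z_{i,a}(\mathbf x)=\Pr_\xi[t_i^\xi=a]$, a deterministic function of $\mathbf x$.

The procedure keeps the entries with $z_{i,a}>1/4$, of which there are at most $3d$. It adds independent $\mathcal N(0,\sigma^2)$ noise to them. For each $i$, it returns the least $a$ whose noisy entry exceeds $1/2$, or 0 if there is none.

*Sensitivity.* Let
$$\psi(u)=-q'(u)/q(u)=(\pi/\Gamma)\tan(\pi u/2\Gamma).$$
Under $q$, the function $\psi$ has mean 0 and second moment $\pi^2/\Gamma^2$. The function $G_{\mathbf x}$ is Lipschitz, and almost everywhere its derivative in $\xi_{i,a}$ is the indicator of $t_i^\xi=a$. Since $q(\pm\Gamma)=0$, integration by parts gives
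$$z_{i,a}(\mathbf x)=\mathbb E[G_{\mathbf x}(\xi)\psi(\xi_{i,a})].$$
The variables $\psi(\xi_{i,a})$ are orthogonal, and $|G_{\mathbf x}-G_{\mathbf x'}|\le1$ for neighbors. Bessel's inequality therefore gives
$$\|z(\mathbf x)-z(\mathbf x')\|_2\le\pi/\Gamma.$$

*Privacy.* Fix neighbors $\mathbf x,\mathbf x'$, and consider the variant that keeps every entry kept on either of them. On this pair of inputs the variant satisfies the $(\epsilon,\delta/2)$ privacy inequality, by the Gaussian mechanism.

A noise variable exceeds $1/4$ with probability at most $e^{-1/(32\sigma^2)}=\delta/(24d)$. On either input the variant has at most $3d$ extra entries, each at most $1/4$. So it differs from the real procedure with probability at most $\delta/8$. The real procedure thus has additive privacy term at most $\delta/2+(1+e^\epsilon)\delta/8\le\delta$.

*Accuracy.* Comparison with $t^*$ shows that $f_{\mathbf x}(t^\xi)\le2\Gamma d$, so $t^\xi\in S_R(\mathbf x)$. By hypothesis,
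$$\sum_i(1-z_{i,t_i^*})\le d/8.$$
Hence $z_{i,t_i^*}\ge3/4$ in at least $d/2$ coordinates. In each of these, $t_i^*$ is the only symbol kept, and it is returned except with probability $\delta/(24d)$. ∎

**Proof of Lemma 2.** Consider the following zero-sum game. The first player picks $v^1,\dots,v^{31}\in V$, with coordinatewise minimum $u$. The second picks $v\in V$ and receives $|\{i:v_i<u_i\}|$.

Against any mixed strategy, the first player can sample independently from that same strategy. By symmetry, the expected payoff is then at most $d/32$. By the minimax theorem, there is a distribution of $(v^1,\dots,v^{31})$ such that
$$\sum_i\Pr[v_i<u_i]\le d/32\qquad\text{for all }v\in V.$$

Let $\ell_i\in[h+1]$ be a median of $u_i$. If $v_i<\ell_i$, then $\Pr[v_i<u_i]\ge1/2$, which proves (a). For $j$ uniform in $\{1,\dots,31\}$, we have $\Pr[v_i^j\le\ell_i]\ge1/62$ for every $i$. Averaging over $I$ proves (b). ∎

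### A.3 Proofs in Section 5

**Proof of Theorem 4.** Let $\gamma=\min\{\lambda,1/\epsilon\}=\rho/\epsilon$ and $a=\lfloor3(\lambda-\gamma)/2\rfloor$. Let $H\ge5/\epsilon$ be an integer, fixed below.

*The inputs.* Form $\lfloor n/4\rfloor$ *sites* of four consecutive positions. A site of height $v$ has entries $(0,v,-v,0)$, and leftover positions have entry 0. A site is *ordinary* if $v=a$ and *planted* if $v=a+H$. Adding $a+H$ to all entries makes them nonnegative and changes no cost.

*The cost.* The deviation of a bucket is at least the sum of $|x_j-x_{j'}|$ over any disjoint pairs of its positions. Suppose a partition cuts $\kappa\in\{0,1,2,3\}$ of the three internal boundaries of a site of height $v$. Uncut adjacent pairs in that site then give at least $2v,2v,v,0$, respectively. Therefore
$$pcost\ge\lambda+\sum_{\text{sites}}\big(2v(1-\kappa/3)+\lambda\kappa\big).$$

An ordinary site contributes at least $2a+\gamma\kappa$. Since $2(a+H)-3\lambda\ge2H-2-3\gamma\ge H$, a planted site contributes at least $3\lambda+H(1-\kappa/3)$.

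Now cut exactly the internal boundaries of the planted sites. Every bucket with more than one position then has its mean at the baseline. This partition costs $\lambda$, plus $2a$ per ordinary site, plus $3\lambda$ per planted site, so it is optimal. Consequently the excess of any partition is at least $\gamma$ for each ordinary site that it cuts, plus $H$ for each planted site that it does not cut.

*The distribution.* Take $\lfloor k/4\rfloor$ disjoint groups, each of
$$m=\big\lfloor\lfloor n/4\rfloor/\lfloor k/4\rfloor\big\rfloor\ge n/(4k)$$
sites. Independently in each group, plant nothing with probability $1/2$, and otherwise plant one uniformly random site. The optimal partition above has at most $3\lfloor k/4\rfloor+1\le k$ buckets.

Let $u=\min\{\rho m,\epsilon/\delta\}$. It suffices to show that each group contributes expected excess $\Omega(\ln(1+u)/\epsilon)$.

Fix a group, and condition on the others. Let $p$ be the average, over its sites, of the probability that the site is cut when nothing in the group is planted. Let $p'$ be the average probability that a site is cut when it is the planted one. The group contributes at least
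$$\tfrac12\big(up/\epsilon+H(1-p')\big).$$
Planting a site moves the input by $2H$. Group privacy gives
$$p'\le e^{2H\epsilon}(p+\delta/\epsilon),\qquad1-p\le e^{2H\epsilon}(1-p'+\delta/\epsilon).$$

If $u\le e^{24}$, take $H=\lceil5/\epsilon\rceil\le6/\epsilon$. Either $p\ge1/2$, or $1-p'\ge e^{-12}/2-c\ge e^{-12}/4$ for small $c$. The contribution is $\Omega(\min\{u,1\}/\epsilon)$, as required.

If $u>e^{24}$, take $H=\lfloor\ln u/(4\epsilon)\rfloor\ge5/\epsilon$. Either $p'\le1/2$, or $p\ge1/(2\sqrt u)-1/u\ge1/(4\sqrt u)$. The contribution is at least $\min\{H/4,\sqrt u/(8\epsilon)\}=\Omega(\ln u/\epsilon)$. ∎

**Proof of Proposition 3.** We use Theorem 3.2 of [6]. Consider an algorithm that, given $m$ points of $[M]$, returns a point between their minimum and maximum with probability at least $3/4$. If it is $(1/5,1/(50m^2))$-DP under replacement of one point, then $m=\Omega(\log^*M)$.

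Let $M=\lfloor n^{1/4}\rfloor$. Choose an even $m=\Theta(\log^*n)$ below this bound, and let $P=mM$.

Given $m$ points, call the smaller half *low* and the rest *high*. Build $\mathbf x$ from a flank of at least $n/3$ zeros, then $M$ slots of $m$ pairs of positions each, then a flank of at least $n/3$ ones. Slot $v$ begins with one pair $(0,0)$ for each low point equal to $v$. It ends with one pair $(1,1)$ for each high point equal to $v$. Its other pairs are $(0,1)$.

Replacing a point changes each half by at most one replacement, so it moves $\mathbf x$ by at most 4. Running the given algorithm on $\mathbf x$ is thus $(1/5,5\delta)$-DP in the points.

A bucket with $u$ zeros and $v$ ones has deviation $2uv/(u+v)$. This is increasing in both arguments and at most $2\min\{u,v\}$. A single cut just after the last low pair therefore gives cost at most $2\lambda+2(P-m)$. One bucket costs at least $n/3$, and three or more cost at least $3\lambda$. Both exceed $2\lambda+2P$ for large $n$.

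Now suppose a single cut has all low pairs to its right, or all high pairs to its left. Within the slots, the ones to its left and the zeros to its right number at least $P-1$. Since $P^2=o(n)$, the cost is at least $2\lambda+2(P-1)-o(1)$.

So a partition with excess below $2m-3$ has two buckets, and its first bucket ends in a slot lying between the smallest and largest points. Achieving this with probability $3/4$ on all these inputs would contradict [6]. ∎
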